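# The Minimax Error–Runtime–Communication Trade-off of Distributed Learning with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master minimizes a loss whose data is split among $n$ workers. Each request returns one partial gradient after a random delay. We determine the least combination of runtime, uploads and downloads with which any scheme can reach a given error, up to factors polylogarithmic in $n$. The result covers smooth, sufficiently ill-conditioned Polyak–Łojasiewicz losses, every delay distribution, and all randomized asynchronous schemes. It shows that fastest-$k$ SGD with increasing $k$ has optimal runtime until $k$ reaches an explicit threshold. Beyond the threshold, the master should wait for the fastest members of a cohort of earlier responders. It also shows that speed and communication efficiency conflict. With exponential delays, every fastest scheme uploads about $\sqrt n$ times more than the minimum, and every scheme with minimum upload is about $n^{1/4}$ times slower than the fastest.

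## I. Introduction

Worker $i$ holds a part of a dataset, which defines a loss $f_i$. The master wants to minimize
$$F(w)=\frac1n\sum_{i=1}^n f_i(w).$$
In *fastest-$k$ SGD*, it sends the model to all workers and averages the first $k$ partial gradients that arrive. Small $k$ gives short iterations and a high error floor.

Kas Hanna, Bitar, Parag, Dasari and El Rouayheb [1] increase $k$ during the run, at times that optimize an upper bound on the error. Their experiments show savings in time and communication. They suggest using fewer workers per iteration to reduce the upload cost as well.

That analysis concerns one bound for one update rule. We ask which combinations of error, runtime and communication are achievable by any scheme.

### A. Related work

*1) Stragglers.* Dutta et al. [2] analyze fastest-$k$ SGD with fixed $k$. Tyurin and Richtárik [3] obtain optimal runtimes for deterministic worker speeds. Freya PAGE [4] treats finite sums when every worker can access all the data. For random delays, MindFlayer SGD [5] restarts slow computations, an idea that goes back to Luby, Sinclair and Zuckerman [6]. Begunov and Tyurin [7] prove a lower bound for random delays, for homogeneous data and zero-respecting algorithms that never cancel a computation.

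*2) Single-node finite sums.* Variance reduction lowers the number of gradients per full-length step to $n^{2/3}$ [8], and further to about $\sqrt n$ [9], [10]. The latter methods evaluate the same sampled $f_i$ at two points. This is expensive here, because a worker that was fast once need not be fast again. Our algorithm takes its nested reference points from [9], its descent inequality from [10], and inverse-probability weighting from [11].

*3) Lower bounds.* We use the randomly rotated chains of [12], smooth gates like those of [13], and chains of decreasing scale as in [14], [15]. Spreading a weak signal over all components is also the idea behind [16].

The bounds of [13] hold for any number of evaluations per sample, and those of [15], [16] let the algorithm choose the component. Our bound is false if a response may contain two gradients (Remark 1), so it needs a different argument.

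### B. Our contributions

Theorem 1 gives the minimax cost for arbitrary prices of uploads and downloads. This determines the whole trade-off region up to logarithmic factors.

The matching algorithm polls cohorts of earlier responders. Its weights remain unbiased although the iterates depend on the cohort.

For the converse, we construct a loss on which the value of a response depends on when the same worker last responded. If that was $r$ steps of progress ago, the new information is hidden in noise of amplitude proportional to $r$. This holds at all scales $r$ at once.

## II. Preliminaries

**Losses.** We assume the following, in arbitrary dimension.

1. Each $\nabla f_i$ is $L$-Lipschitz.
2. $\|\nabla F(w)\|^2\ge 2c\,(F(w)-F^\star)$ for all $w$, and $F(0)-F^\star\le\Delta$.
3. $\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma^2$ for all $w$, where $\sigma=\infty$ is allowed.

The first inequality in condition 2 is the Polyak–Łojasiewicz (PL) inequality, which is how [1] states its convexity assumption. Condition 1 is imposed there only on $F$. Put $\kappa=L/c$ and $H=1+\lceil\log_2 n\rceil$. The letter $C$ denotes absolute constants.

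**Schemes.** The master launches a *job* by sending a point $w$ to an idle worker $i$. This is one upload. After a time $X\in(0,\infty]$, the worker delivers $\nabla f_i(w)$. This is one download. The times are iid across jobs, with distribution function $G\not\equiv0$. Workers keep nothing between jobs.

The master may cancel a job at any moment. Its actions may depend on its whole history, on private randomness and on all parameters. Simultaneous events are processed one at a time. We require only that finitely many jobs are launched in finite time, whatever the replies are.

**Cost.** Fix prices $\alpha,\beta\ge0$. A run with duration $T$, $U$ uploads and $D$ downloads costs $T+\alpha U+\beta D$. Let $\mathcal C^\star(\varepsilon)$ be the infimum of the budgets within which, in every dimension, some scheme outputs $w$ with $F(w)-F^\star\le\varepsilon$ with probability at least $9/10$ on every instance.

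## III. Theoretical Analysis

Proofs are deferred to Section V. For real $k,K>0$, define
$$\mu(k,K)=\inf_{s>0}\Big\{s+\frac{k}{G(s)}\Big(\frac sK+\alpha\Big)\Big\}+\beta k. \tag{1}$$
This is the cost of hearing from $k$ out of $K$ workers with the best timeout $s$. It replaces the mean order statistic used in [1]. We exclude the degenerate case $\mu(1,n)=0$.

The function $\mu$ is nondecreasing in $k$ and nonincreasing in $K$. For $x\ge1$,
$$\mu(xk,K)\le x\,\mu(k,K),\qquad \mu(k,K/x)\le x\,\mu(k,K). \tag{2}$$
In particular, it is continuous.

A *$p$-poll* of a set of workers at $w$ returns $\nabla f_i(w)$ from each member independently with probability exactly $p$.

**Lemma 1 (Cost of a poll).** *For $p\le1/2$, a $p$-poll of a set of expected size at most $K$ can be run at expected cost at most $3\mu(pK,K)$. All $n$ partial gradients can be collected at expected cost at most $CH\mu(n,n)$.*

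Throughout, $\ell$ and $r$ range over $\{1,2,4,\dots\}$. For $\ell^2\le n$ and $1\le k\le n$, define
$$\Gamma_\ell=\min_{r,K:\ \ell^2r^2\le K\le n}\Big\{\mu(\ell^2r^2,K)+\frac{\mu(K,n)}{r}\Big\},\qquad
\Theta(k)=\max_{\ell^2\le k}\ \frac{\min\{\mu(k,n),\Gamma_\ell\}}{\ell}. \tag{3}$$

To interpret (3), suppose the master needs a new gradient estimate every $\ell$ steps. It can collect $k$ fresh responses. Alternatively, it can recruit the $K$ fastest workers every $\ell r$ steps, and update its estimate from the $\ell^2r^2$ fastest of them. The quantity $\Theta(k)$ is the cost per step of the cheaper option, at the worst $\ell$.

**Theorem 1 (Minimax trade-off).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\kappa\ge CH\sqrt n$, and $\varepsilon=2^{-M}\Delta$ for an integer $M\ge C$. Put*
$$k_m=\min\Big\{n,\ \max\Big\{1,\frac{2^m\sigma^2}{c\Delta}\Big\}\Big\}.$$
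*Then, for every $G$, $\alpha$ and $\beta$,*
$$\frac{\kappa}{CH^{5}}\sum_{m=0}^{M-1}\Theta(k_m)\ \le\ \mathcal C^\star(\varepsilon)\ \le\ C\kappa H^{3/2}\sum_{m=0}^{M-1}\Theta(k_m).$$

**Corollary 1 (Runtime alone).** *If $\alpha=\beta=0$, then $\Theta(k)$ is within a factor $2$ of $\min\{\mu(k,n),\Gamma_1\}$.*

SGD with batches of order $k_m$ performs the $m$th halving of the error in time $O(\kappa\mu(k_m,n))$. So increasing $k$, with timeouts if needed, is optimal among all schemes up to logarithms until $\mu(k,n)$ reaches $\Gamma_1$. After that, the optimal time per halving stops growing.

In the next two statements $\sigma=\infty$, which corresponds to the high-accuracy regime $k_m=n$. We write $(\bar T,\bar U,\bar D)=(T,U,D)/(\kappa M)$, and $\gtrsim$ hides powers of $H$.

**Corollary 2 (Exponential delays).** *If $X\sim\exp(1)$, then $\Theta(n)$ is within a constant factor of $n^{-1/2}+\alpha^{1/3}+\sqrt n(\alpha+\beta)$. Under the hypotheses of Theorem 1, the achievable budgets are exactly those with*
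$$\bar T\gtrsim n^{-1/2},\qquad \bar U\gtrsim\sqrt n,\qquad \bar D\gtrsim\sqrt n,\qquad \bar T^{2}\,\bar U\gtrsim1 .$$

This settles the upload question of [1] for the delay distribution used there. The table compares direct implementations of earlier methods with the two ends of the optimal curve, ignoring logarithms.

| Scheme | $\bar T$ | $\bar U$ | $\bar D$ |
|---|---|---|---|
| Fastest-$k$ SGD, once $k=n$ | $1$ | $n$ | $n$ |
| SVRG [8] on the fastest $n^{2/3}$ workers | $n^{-1/3}$ | $n$ | $n^{2/3}$ |
| PAGE [10] on $\sqrt n$ chosen workers | $1$ | $\sqrt n$ | $\sqrt n$ |
| Optimal, least time | $n^{-1/2}$ | $n$ | $\sqrt n$ |
| Optimal, least upload | $n^{-1/4}$ | $\sqrt n$ | $\sqrt n$ |

**Example 1 (Three-stage delays).** Let $X$ be the sum of three independent $\exp(1)$ variables, and let uploads be free. The optimal runtime is $\bar T\approx n^{-1/5}$, and every scheme satisfies $\bar T^9\bar D\gtrsim1/n$. So a fastest scheme needs $\bar D\gtrsim n^{4/5}$, and here speed conflicts with downloads too.

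**Remark 1.** Suppose one job could return gradients at two points. The algorithm below could then use all workers as its cohort at no recruiting cost. Its cost per step would be $\max_\ell\mu(\ell^2,n)/\ell$ up to logarithms, and the constraint $\bar T^2\bar U\gtrsim1$ would disappear.

## IV. Fastest-of-Cohort Algorithm

The algorithm runs in stages $m=0,1,\dots$. Fix a stage, and write $k=k_m$ and $\Theta=\Theta(k)$.

Let $\ell_0$ be the least power of two with $\mu(k,n)\le4\ell_0\Theta$. For each $\ell<\ell_0$, choose $r=r_\ell$ and $K=K_\ell$ such that
$$\ell^2r^3\le K\le n,\qquad \mu(\ell^2r^2,K)\le\ell\Theta,\qquad \mu(K,n)\le8\ell r\Theta. \tag{4}$$
Section V-B shows that they exist. Set
$$P_\ell=2\ell r,\qquad q_\ell=\frac{K}{2n},\qquad p_\ell=\frac{\ell^2r^2}{2K},\qquad \eta=\frac1{8L\sqrt H},\qquad Q=\Big\lceil\frac4{\eta c}\Big\rceil .$$

**Algorithm 1 (one stage).** Start from the previous stage's output $w_0$, or from $0$ in the first stage. For $t=0,\dots,Q-1$:

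1. *Recruit.* For each $\ell<\ell_0$ with $P_\ell\mid t$, run a $q_\ell$-poll of all workers at $w_t$. The responders become cohort $\ell$. Store their gradients.
2. *Estimate directly, if $\ell_0\mid t$.* If $k=n$, collect $g_t=\nabla F(w_t)$. Otherwise run $64$ independent $\frac{k}{2n}$-polls of all workers, and let $g_t$ be the sum of all responses divided by $32k$.
3. *Otherwise, poll a cohort.* Let $\ell$ be the largest power of two dividing $t$, and let $t^-=P_\ell\lfloor t/P_\ell\rfloor$. Run a $p_\ell$-poll of cohort $\ell$ at $w_t$, with responders $R_t$. Set
$$g_t=g_{t^-}+\frac1n\sum_{i\in R_t}\frac{\nabla f_i(w_t)-\nabla f_i(w_{t^-})}{\rho_{t,i}}.$$
4. *Update.* Set $w_{t+1}=w_t-\eta g_t$.

Output one of $w_0,\dots,w_{Q-1}$, chosen uniformly at random.

The weight is $\rho_{t,i}=p_\ell$ if worker $i$ has already answered a step-3 poll of the current cohort $\ell$. Otherwise, if there have been $j$ such polls,
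$$\rho_{t,i}=p_\ell\,\frac{q_\ell(1-p_\ell)^j}{1-q_\ell+q_\ell(1-p_\ell)^j}. \tag{5}$$

While $\ell_0=1$, the algorithm is SGD with a batch size that grows from stage to stage.

## V. Proofs

### A. Proof of Lemma 1

Choose $s$ attaining $\mu(pK,K)$ within a factor $3/2$. Allow a worker up to $\lceil2p/G(s)\rceil$ attempts, each cancelled after time $s$. It succeeds with some probability $p'\ge1-e^{-2p}\ge p$. Ask each member of the set independently with probability $p/p'$.

The duration is at most $s+2ps/G(s)$. The expected numbers of downloads and uploads are at most $pK$ and $pK/G(s)$. This proves the first claim.

For the second, choose $s$ for $\mu(n,n)$ and let every worker retry until it succeeds. The expected largest number of attempts is at most $1+(1+\ln n)/G(s)$. ∎

### B. Proof of the upper bound in Theorem 1

**Parameters.** Let $\bar\ell$ be the largest power of two at most $\sqrt k$. Then $\Gamma_{\bar\ell}\ge\mu(\bar\ell^2,n)\ge\mu(k,n)/4$. With (2), this gives
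$$\mu(k,n)\le4\bar\ell\,\Theta(k),\qquad \Theta(k')\le8\,\Theta(k)\quad\text{for }k\le k'\le2k. \tag{6}$$
Hence $\ell_0\le\sqrt k$.

For $\ell<\ell_0$ we have $\Gamma_\ell\le\ell\Theta$. A minimizer $(r,K)$ in (3) therefore satisfies (4), unless $\ell^2r^3>K$. In that case, lower $r$ to the largest power of two with $\ell^2r^3\le K$. Then
$$\mu(K,n)\le\frac{K}{\ell^2r^2}\,\mu(\ell^2r^2,K)\le8r\ell\Theta,$$
so (4) holds. Also $\mu(\ell^2r^2,n)\le\ell\Theta<\mu(k,n)$, which gives $P_\ell\le2\sqrt k$.

**Unbiasedness.** Let $\mathcal F_t$ be generated by $w_0$ and the responder sets of steps 2 and 3 before iteration $t$. It does not include the cohorts themselves, but it determines $w_0,\dots,w_t$.

Given $\mathcal F_t$, the events $\{i\in R_t\}$ are independent. By Bayes' rule their probabilities are $\rho_{t,i}$. A cohort is polled at most $r_\ell$ times, and $r_\ell p_\ell\le1/2$ by (4). Hence
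$$\rho_{t,i}\ge\frac{p_\ell q_\ell}{2}=\frac{P_\ell^2}{32n}.$$

Let $e_t=g_t-\nabla F(w_t)$. Put $\xi_t=e_t$ in step 2, and $\xi_t=e_t-e_{t^-}$ in step 3. The $\xi_t$ are martingale differences. In step 3,
$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\frac{32L^2}{P_\ell^2}\|w_t-w_{t^-}\|^2\le\frac{32L^2}{P_\ell}\sum_{u=t^-}^{t-1}\|w_{u+1}-w_u\|^2 .$$
In step 2, the conditional variance is at most $(\sigma^2+\|\nabla F(w_t)\|^2)/(32k)$. It is zero if $k=n$, in which case the $\sigma$ terms below are absent.

**Accumulated error.** The error $e_t$ is the sum of $\xi$ along the path $t,t^-,(t^-)^-,\dots$, which ends at a direct estimate. Each move clears low binary digits of $t$. So the path uses each $\ell$ at most once, and does so within the block of length $P_\ell$ that contains $t$. Each direct estimate ends at most $2\sqrt k$ paths. By orthogonality,
$$\sum_{t<Q}\mathbb E\|e_t\|^2\le\frac{Q\sigma^2}{32k}+\frac1{16}\sum_{t<Q}\mathbb E\|\nabla F(w_t)\|^2+32L^2H\sum_{t<Q}\mathbb E\|w_{t+1}-w_t\|^2. \tag{7}$$

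Smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2+\frac\eta2\|e_t\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|w_{t+1}-w_t\|^2 .$$
Sum this over $t$ and insert (7). By the choice of $\eta$, the squared step lengths have a nonpositive coefficient. The PL inequality then bounds the expected error of the output by
$$\frac{16}{15}\cdot\frac{\mathbb E F(w_0)-F^\star}{\eta cQ}+\frac{\sigma^2}{60ck}.$$
By induction, stage $m$ ends with expected error at most $2^{-m-1}\Delta$.

**Cost.** By Lemma 1 and (4), each $\ell<\ell_0$ costs $O(\Theta)$ per iteration on average. Step 2 costs $O(H\Theta)$ per iteration. So a stage has expected cost $O(\kappa H^{3/2}\Theta)$.

Run $M+5$ stages, and abort before the cost exceeds $20$ times this bound on its mean. By Markov's inequality, the failure probability is at most $1/32+1/20<1/10$. By (6), the five extra stages change only the constant. ∎

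### C. Proof of the lower bound in Theorem 1

#### 1) How many responses a budget can buy

Measure a run by its *cost clock*. This clock advances with real time, by $\alpha$ during each upload, and by $\beta$ during each download. A job is launched at the start of its upload and delivered at the end of its download.

**Lemma 2.** *Let $I$ be an interval of the cost clock that starts at a stopping time and has length $b\le\mu(k,K)/3$. Suppose each worker becomes eligible at a stopping time, and that at most $K$ workers are eligible by the end of $I$ in expectation. Let $Z$ count the jobs launched to eligible workers in $I$ and delivered in $I$. Then*
$$\mathbb EZ\le\frac{24\,kb}{\mu(k,K)}.$$

*Proof.* Write $\mu=\mu(k,K)$. If $\beta k\ge\mu/3$, then $Z\le b/\beta\le3kb/\mu$.

Otherwise, (1) gives $G(s)\le\frac{3k}{\mu}(\alpha+s/K)$ for all $s\le b$. We claim that for $u\le b$,
$$G(u)\le\frac{12k}{\mu}\Big(\alpha+\frac{\mathbb E\min\{X,u\}}K\Big). \tag{8}$$
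If $G(u)\le1/2$, this follows from $\mathbb E\min\{X,u\}\ge u/2$. If not, let $u'\le u$ be the smallest median of $X$. Then $G(u)\le2G(u')$ and $\mathbb E\min\{X,u\}\ge u'/2$, which gives (8).

Consider a job whose upload lies within $I$ and whose worker is eligible. Condition on all randomness except its response time $X$. Let $u\le b$ be the real time until it would be cancelled, or $I$ would end, if it never finished. The job counts toward $Z$ only if $X\le u$. It occupies its worker for time $\min\{X,u\}$ within $I$.

Sum (8) over these jobs. Their uploads cost at most $b$ in total, and their expected total occupation time is at most $Kb$. ∎

#### 2) The hard instance

Fix $\ell\le\sqrt n$, and let $r_\star$ be the largest power of two at most $\sqrt n/\ell$. Let $B$ be a multiple of $r_\star$, and let $M'\ge1$. Both are chosen below.

The instance has $N=(M'+1)B$ *links*, grouped into consecutive blocks $m=0,\dots,M'$ of size $B$. For link $j$ in block $m$, let $\lambda_j=2^{-m/2}$. Let $r_j$ be the largest power of two that divides $j$ and is at most $r_\star$. Put $S=\sum_{j\le B}r_j$, so that $S\le BH$.

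Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\chi'|\le2$. Define
$$\pi_R(x)=\chi(\|x\|/R-1)\,x,\qquad \zeta(p)=1-\chi(4p-1),\qquad \psi(s)=1+\tanh s,$$
$$\phi_j(s)=(1-\chi(8s-1))\,(A+\min\{s,r_j\}),$$
where $A\ge1$ is an absolute constant.

The variable is $w=(y,z_1,\dots,z_N)\in(\mathbb R^d)^{N+1}$. Independently draw uniform unit vectors $u_j$ and Gaussian vectors $v_j,g_{i,r,j}\sim\mathcal N(0,I_d/d)$. Put
$$s_j=\langle u_j,\pi_{20Ar_j}(z_j/\lambda_j)\rangle,\qquad p_j=\langle v_j,\pi_{100}(y/\lambda_j)\rangle .$$
For $r\le r_\star$ and $r\mid j$, define the gate
$$\Omega_{r,j}=\chi\Big(16\sum_{h<j,\ r\mid h}(1-s_h/r_h)_+^2\Big)\,\chi(4s_j/r-1).$$
Call $(r,j)$ *admissible* if $r\mid j$ and the block $m$ of $j$ satisfies $k_m>1$ and $\ell^2r^2\le k_m$.

The losses are $f_i=V-W-\Xi_i$, where
$$V=\frac{\|y\|^2}2+\sum_jV_j,\qquad V_j=\frac{\|z_j\|^2}2-\lambda_j^2\int_0^{s_j}\phi_j,$$
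$$W=\sum_j\lambda_j^2\,\Omega_{1,j}\,\big[p_j+\zeta(p_j)\psi(s_j)\big],$$
$$\Xi_i=\delta\ell\sum_{(r,j)\text{ admissible}}\lambda_j^2\,r\,\Omega_{r,j}\,\langle g_{i,r,j},\pi_{100r}(y/\lambda_j)\rangle .$$

To minimize $F$, a scheme must raise each $s_j$ above $r_j$. Once the earlier links are raised, the gradient pulls $y$ toward $v_j$. Only a point with $p_j>1/4$ reveals $u_j$. The vectors $g_{i,r,j}$, which we call *masks*, hide $v_j$. Every $r$th link is long enough to switch a mask of amplitude proportional to $r$ without harming smoothness.

**Lemma 3.** *There are absolute constants $A,\delta_0,C_1$ such that, with $\delta=\delta_0/H$, the following hold with probability tending to one as $d\to\infty$.*

1. *Each $f_i$ is $C_1\ell$-smooth.*
2. *$2(F-F^\star)\le C_1S\|\nabla F\|^2$ everywhere, and $F(0)-F^\star\le C_1S$.*
3. *$\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\le\sigma^2/(2c\Delta)$ everywhere.*
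4. *If $s_j\le1/8$ throughout the last block, then $F-F^\star\ge2^{-M'}S/C_1$.*

The proof is in the Appendix.

Since $\kappa\ge CH\sqrt n$, we can choose $B$ so that $\kappa/2\le C_1^2\ell S\le\kappa$. Then $B\ge\kappa/(C\ell H)$. Let $M'=M-M_0$, where $M_0$ is a constant with $2^{M_0}>C_1^2$.

Multiply the losses by $\Delta/(C_1S)$, and rescale $w$ so that the smoothness bound becomes $L$. Squared gradients are multiplied by $\Delta L/(C_1^2\ell S)\le2c\Delta$. The result satisfies conditions 1–3 of Section II, and the points in part 4 have error greater than $\varepsilon$. Rescaling does not affect what a scheme learns, so we work with the unscaled instance.

#### 3) Phases

For a link $J$ in block $m<M'$, let
$$b_J=\gamma\min\{\mu(k_m,n),\Gamma_\ell\}\ \text{ if }\ell^2\le k_m,\qquad b_J=0\ \text{ otherwise}.$$
Here $\gamma=\gamma_0\delta^2/H$ for a small absolute constant $\gamma_0$. The budgets $b_J$ are nondecreasing.

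Fix a scheme. We define an *ideal run* with phases $J=1,2,\dots$. A job launched in phase $J$ is answered using $f_i$ with every $s_j$, $j\ge J$, replaced by $0$, except inside $\psi(s_J)$.

Phase $J\le M'B$ ends after $b_J$ units of the cost clock. It ends *early* if a job launched in it is delivered and its point has $p_J>1/4$. Phase $M'B+1$ never ends. A scheme that has halted idles.

Let $Z$ count the jobs launched and delivered in phase $J$. Lemma 2, with all workers eligible, gives
$$\mathbb EZ\le24\gamma k_m. \tag{9}$$

The ideal and true replies agree whenever $|s_j|<1/8$ for all $j\ge J$. Up to the end of phase $J$, the ideal run does not depend on $u_J,\dots,u_N$, apart from the content of the reply that ends the phase.

Among the jobs launched in phase $J$, only the $Z$ delivered in it and the at most $n$ pending at its end can ever be delivered. For each of them and each $j\ge J$, Chebyshev's inequality bounds the conditional probability of $|s_j|\ge1/8$ by $Cr_\star^2/d$. The same holds for an output produced in phase $J$.

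A union bound now shows the following, with probability $1-o(1)$ as $d\to\infty$. The true and ideal runs agree through phase $M'B$, and any output produced by then has error greater than $\varepsilon$.

**Lemma 4.** *For large $d$, each phase ends early with probability at most $1/2$.*

*Proof.* Assume $b_J>0$. If $k_m=1$, then (9) suffices, so assume $k_m>1$. Put $\Gamma=b_J/\gamma$, and let $\bar r$ be the largest power of two at most $\sqrt{k_m}/\ell$.

The *age* of a phase-$J$ job is $J-J'$, where $J'$ is the phase in which its worker's previously delivered job was launched. The age is infinite if there is no such job. Let $Z_r$ count the jobs, among the $Z$, whose age is less than $r$.

*Step 1: few responses have small age.* We claim that
$$\mathbb EZ_r\le48\gamma\,\ell^2r^2\qquad(r\le\bar r). \tag{10}$$

Let $K$ be the least number in $[\ell^2r^2,n]$ with $\mu(K,n)\ge r\Gamma/2$, or $K=n$ if there is none. Then $\mu(\ell^2r^2,K)\ge\Gamma/2$. Indeed, if the defining inequality holds at the left endpoint, this follows from monotonicity. Otherwise it follows from $\Gamma\le\Gamma_\ell$, definition (3) and continuity.

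Call a worker eligible once it delivers a job launched in phase $J-r+1$ or later. Consider the interval of length $rb_J$ from the start of that phase, or from $0$ if $J<r$. It contains the interval of length $b_J$ from the start of phase $J$.

At most $K$ workers become eligible in the longer interval, in expectation. This is trivial if $K=n$. Otherwise, Lemma 2 applied to all $n$ workers bounds the expectation by $48\gamma K\le K$. Applying Lemma 2 to the eligible workers in the shorter interval gives (10).

*Step 2: responses of large age carry little information.* A delivered job of worker $i$, launched in phase $J'$, involves only masks $g_{i,r,j}$ with $j-r<J'$. Call all these masks *exposed*.

Give an observer all response times, the scheme's randomness, all $u_j$, all $v_j$ with $j\ne J$, and the masks exposed before phase $J$. These determine the run up to phase $J$. Conditionally on them, $v_J$ and the unexposed masks are still independent Gaussians.

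If a job from an earlier phase is delivered during phase $J$, show the observer the masks it exposes. Such a delivery precedes all phase-$J$ jobs of that worker.

Now let worker $i$ deliver a phase-$J$ job at a point with first component $y$. Show the observer $\langle v_J,y\rangle$, which decides whether the phase ends. If it does not end, the reply depends on $v_J$ and $g_{i,1,J}$ only through
$$h_i=v_J+\delta\ell\,g_{i,1,J}.$$
Let $r$ be the largest power of two that is at most $\bar r$ and at most the job's age. Take $r=1$ if the age is $0$.

If $r=1$, show the observer $h_i$ and all of worker $i$'s exposed masks other than $g_{i,1,J}$.

If $r\ge2$, let $j=r\lceil J/r\rceil$ and $g=g_{i,r,j}$. The pair $(r,j)$ is admissible. The mask $g$ was not exposed before, because $j-r\ge J-r\ge J'$. Show the observer all newly exposed masks other than $g$ and $g_{i,1,J}$. The reply is then determined by $\langle h_i,y\rangle$, $\langle g,y\rangle$ and the vector $a_1h_i+a_2g$, where
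$$a_1=\Omega_{1,J}\,\chi\Big(\frac{\|y\|}{100\lambda_J}-1\Big),\qquad a_2=\delta\ell r\,\Omega_{r,j}\,\chi\Big(\frac{\|y\|}{100r\lambda_J}-1\Big).$$

In the ideal reply, both gates have second factor $1$, and the sum in $\Omega_{r,j}$ is part of the sum in $\Omega_{1,J}$. Hence $a_2\ge\delta\ell r\,a_1$. It therefore suffices to show the observer $\langle h_i,y\rangle$ and $g+\vartheta h_i$, where $\vartheta=a_1/a_2\le1/(\delta\ell r)$. We take $\vartheta=0$ if $a_2=0$.

*Step 3: the posterior of $v_J$.* Every observation is linear in the Gaussian vectors, with coefficients determined by earlier observations. So the posterior is the Gaussian obtained by treating those coefficients as fixed.

On the orthogonal complement of the at most $Z$ queried vectors $y$, the posterior of $v_J$ is isotropic with precision $d(1+\Lambda)$. Each job adds at most $1/(\delta\ell r)^2$ to $\Lambda$, with its own $r$ from Step 2. A job with $r<\bar r$ has age less than $2r$. By (9) and (10),
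$$\mathbb E\Lambda\le\frac{\mathbb EZ}{(\delta\ell\bar r)^2}+\sum_{r\le\bar r}\frac{4\,\mathbb EZ_r}{(\delta\ell r)^2}\le\frac{288\gamma H}{\delta^2}=288\gamma_0 .$$

The posterior covariance has trace at least $1-\Lambda-Z/d$, and $\mathbb E\|v_J\|^2=1$. So the final posterior mean $\hat v$ satisfies $\mathbb E\|\hat v\|^2\le288\gamma_0+\mathbb EZ/d$.

The posterior means form a martingale. By Doob's inequality, their norm ever reaches $1/1600$ with probability at most $1600^2\,\mathbb E\|\hat v\|^2$. Until it does, each delivered $p_J$ is conditionally Gaussian with mean at most $1/8$ and variance at most $200^2/d$. It then exceeds $1/4$ with probability at most $1600^2/d$.

The phase therefore ends early with probability at most $1600^2(288\gamma_0+2\,\mathbb EZ/d)$. This is at most $1/2$ for small $\gamma_0$ and large $d$. ∎

#### 4) Conclusion of the proof

Let $b=\sum_{J\le M'B}b_J$. The total length of these phases is at most $b$, and by Lemma 4 its mean is at least $b/2$. So it is at least $b/4$ with probability at least $1/3$.

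A scheme with budget below $b/4$ thus fails with probability at least $1/3-o(1)$ over the random instance. It then fails with probability above $1/10$ on some valid instance. Hence
$$\mathcal C^\star(\varepsilon)\ge\frac b4\ge\frac{\kappa}{CH^4}\sum_{m<M':\ \ell^2\le k_m}\frac{\min\{\mu(k_m,n),\Gamma_\ell\}}{\ell}.$$
Average this over the at most $H$ values of $\ell$, and use (6) to replace $M'$ by $M$. ∎

### D. Proofs of the corollaries and the example

**Corollary 1.** Here $\mu(k,K)$ depends only on $k/K$. It suffices to prove $\Gamma_\ell\le2\ell\Gamma_1$. Let $(r,K)$ attain $\Gamma_1$. If $\ell\le r$, use $(r/\ell,K)$ in (3).

If $\ell>r$, put $K'=K\ell/r$. By (2), both $\mu(\ell^2,K')$ and $\mu(K',n)$ are at most $\ell\Gamma_1$. If $\ell^2\le K'\le n$, use $(1,K')$. Otherwise one of these two quantities is at least $\mu(n,n)$, and we use $(1,n)$. ∎

**Corollary 2.** Since $G(s)$ is within a factor $2$ of $\min\{s,1\}$,
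$$\mu(k,K)\asymp k/K+\sqrt{k\alpha}+k(\alpha+\beta).$$

For the lower estimate, (6) gives $C\Theta(n)\ge n^{-1/2}+\sqrt n(\alpha+\beta)$. Writing $x=K/r^2$, we also have $C\Gamma_1\ge\min_x(1/x+\sqrt{x\alpha})\ge\alpha^{1/3}$. Finally, $\Gamma_1\le2\mu(n,n)$ implies $\Gamma_1\le2\Theta(n)$.

For the upper estimate, take $r=1$ and $K=\ell\max\{\ell,\min\{\sqrt n,\alpha^{-1/3}\}\}$ in (3), and use $\sqrt\alpha\le n^{-1/2}+\sqrt n\,\alpha$.

Given budgets, set $\alpha=\bar T/\bar U$ and $\beta=\bar T/\bar D$. By Theorem 1, the budgets are achievable up to powers of $H$ exactly when $\bar T\gtrsim\Theta(n)$. This is equivalent to the four stated inequalities. ∎

**Example 1.** Here $\mu(k,K)\asymp(k/K)^{1/3}+\beta k$ for $k\le K$. Take $\beta=\bar T/\bar D$. Theorem 1 and $\Gamma_1\le2\Theta(n)$ give $r$ and $K\le n$ with
$$\bar T^3\gtrsim r^2/K,\qquad \bar T^3\gtrsim K/(nr^3),\qquad \bar D\gtrsim K/r .$$
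Multiplying these with exponents $(2,1,1)$ gives $\bar T^9\bar D\gtrsim1/n$. Exponents $(3,2,0)$ give $\bar T\gtrsim n^{-1/5}$. By Corollary 1, this runtime is attained with $K=n$ and $r\asymp n^{1/5}$. ∎

## VI. Conclusion

We characterized the achievable combinations of error, runtime, uploads and downloads in the straggler model of [1]. Increasing $k$ gives the optimal runtime up to a threshold, and polling cohorts gives it beyond. In general, no scheme minimizes time and communication together.

The bounds differ by a power of $\log n$ and require $\kappa\ge CH\sqrt n$. The algorithm uses the system parameters. The hard instances are high-dimensional and nonconvex, so the optimal trade-off on the strongly convex subclass remains open. So does the effect of redundant data, or of workers that keep state.

## Appendix: Proof of Lemma 3

With probability tending to one, all indices satisfy
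$$0.9\le\|v_j\|\le1.1,\qquad \|g_{i,r,j}\|\le2,\qquad \Big\|\frac1n\sum_ig_{i,r,j}\Big\|\le\frac2{\sqrt n}.$$
Assume this, and write $\bar\Xi=\frac1n\sum_i\Xi_i$. We use $\|\pi_R(x)\|\le\min\{\|x\|,2R\}$, $\|D\pi_R\|\le5$ and $\|D^2\pi_R\|\le C/R$.

**Smoothness and variance.** On the support of $\Omega_{r,j}$ we have $s_j\le r/2$, and $s_h\ge3r/4$ for every earlier multiple $h$ of $r$. So for fixed $r$, the gates have disjoint supports.

On that support, the sum of squares inside the gate is at most $1/16$. Its terms depend on separate variables $z_h$, with $\lambda_hr_h\ge\lambda_jr$. Hence $\nabla\Omega_{r,j}$ has norm at most $C/(\lambda_jr)$ and Lipschitz constant at most $C/(\lambda_jr)^2$.

It follows that a term of $\Xi_i$ with mask $g$ has gradient norm at most $C\delta\ell r\lambda_j\|g\|$ and is $C\delta\ell\|g\|$-smooth. Likewise $W$ is $C$-smooth. So is $V$, because $\phi_j$ is $C$-Lipschitz and $0\le\phi_j\le A+r_j$.

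Summing over at most $H$ values of $r$ proves part 1. It also shows that $F$ is $C$-smooth, since $\ell\le\sqrt n$. Admissible pairs satisfy $\ell r\lambda_j\le\sigma/\sqrt{c\Delta}$, which proves part 3 for small $\delta_0$.

**The gradient is large until all links are raised.** Call link $j$ *raised* if $s_j>r_j$. If all links are raised, then $F=V$ near the point.

Otherwise, let $J$ be the first link that is not raised. Only gates with $j\ge J$ can be active. For small $\delta_0$,
$$|W|\le C\lambda_J^2,\quad \|\nabla W\|\le C\lambda_J,\quad \|\nabla\bar\Xi\|\le\frac{\lambda_J}{16},\quad |\bar\Xi|\le\frac{\lambda_J\|y\|}{16}. \tag{11}$$
The quantity $\iota=\lambda_J^{-2}\,\partial W/\partial s_J$ satisfies $|\iota|\le C_0$, for a constant $C_0$ that does not depend on $A$. Set $A=C_0+1$. We claim that
$$\|\nabla F\|\ge\lambda_J/16. \tag{12}$$

Suppose not. Then $\|\nabla(V-W)\|\le\lambda_J/8$. Its $z_J$ component gives
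$$\|z_J\|/\lambda_J\le1/8+5(A+r_J+C_0)<20Ar_J .$$
So the cutoff in $s_J$ is the identity. The component along $u_J$ then gives
$$|s_J-\phi_J(s_J)-\iota|\le1/8. \tag{13}$$
On $[1/4,r_J]$ we have $\phi_J(s)-s=A$, so (13) forces $s_J<1/4$. Therefore $\Omega_{1,J}=1$ near the point, and the other gates in $W$ vanish.

The $y$ component now gives $\|y\|/\lambda_J\le1/8+17\cdot5\cdot1.1<100$. So the cutoff in $p_J$ is also the identity, and
$$p_J\ge\|v_J\|^2-\|v_J\|/8>1/2.$$
Hence $\iota=\psi'(s_J)>0$. By (13), $s_J>-1/8$. This gives $\iota\ge0.9$, and (13) then gives $s_J>1/4$. The contradiction proves (12).

**The separable part.** For $\|z_j\|\le20Ar_j\lambda_j$, write $V_j=\frac12\|z_j^\perp\|^2+\lambda_j^2\Phi(s_j)$, where $z_j^\perp$ is the component orthogonal to $u_j$. The function $\Phi$ satisfies:

- $\Phi(s)=s^2/2$ for $s\le1/8$;
- $-A\le\Phi'(s)\le s$ on $[1/8,1/4]$;
- $\Phi'(s)=-A$ on $[1/4,r_j]$;
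- $\Phi'(s)=s-A-r_j$ for $s\ge r_j$.

Outside this ball, $0.4\|z_j\|^2\le V_j\le\|z_j\|^2/2$ and $\|\nabla V_j\|\ge\|z_j\|/2$.

So $V_j$ is minimized at $\lambda_j(A+r_j)u_j$, and its minimum satisfies $-C\lambda_j^2r_j\le V_j^\star\le-\lambda_j^2r_j$. In every region,
$$V_j-V_j^\star\le C\|\nabla V_j\|^2+C\lambda_j^2r_j\,\mathbf 1\{s_j\le r_j\}. \tag{14}$$

**Parts 2 and 4.** Put $V^\star=\sum_jV_j^\star$. When some link is not raised, (11) gives
$$\tfrac12(V-V^\star)-C\lambda_J^2\le F-V^\star\le2(V-V^\star)+C\lambda_J^2. \tag{15}$$
Thus $F$ is coercive. By (12), all links are raised at a minimizer, so $F^\star=V^\star$. In particular, $F(0)-F^\star=-V^\star\le CS$.

We have $\sum_{j\ge J}\lambda_j^2r_j\le2S\lambda_J^2$. Combining this with (11), (12), (14) and (15) gives
$$F-F^\star\le C\|\nabla F\|^2+CS\lambda_J^2\le CS\|\nabla F\|^2 .$$
If all links are raised, the same bound follows from (14) directly. This proves part 2.

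Finally, (12) and the smoothness of $F$ give $\lambda_J^2\le C(F-F^\star)$. By (15), $V-V^\star\le C(F-F^\star)$. If $s_j\le1/8$, then $V_j\ge0$, so $V_j-V_j^\star\ge\lambda_j^2r_j$. Summing over the last block proves part 4. ∎
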